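\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Train}{\mathrm{Train}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\opt}{\mathrm{opt}}

\title{Learnable Backdoors Wear Out with Use}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backdoor installed through poisoned labels is known to be reconstructible from a representative sample of its triggers.
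In deployment, however, the attacker chooses which triggers the defender sees, and can aim at those the reconstruction misses.
We remove the need for a representative sample.
Our defender starts from benign inputs alone, is told only about triggers that get past its filter, and never blocks more than an $\eps$ fraction of benign traffic.
The attacker is adaptive, computationally unbounded, and sees the filter.
With efficient risk minimization over a class of VC dimension $d$, as assumed in the existing reconstruction theorem, a polynomial-time defender lets at most $(1+\eta)d$ triggers through in total, for any constant $\eta>0$. Nearly $d$ are unavoidable.
Without risk minimization, any training procedure that installs the verifier from $m$ triggers, however they are distributed, gives a polynomial-time defender that lets $O(m^3/\eps)$ through, provided the attack success rate is constant and $\eps$ is a large enough multiple of the attack's false-positive rate.
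The converse also holds, so such installation is equivalent to adaptive defense.
If one-way functions exist, installation under a single trigger distribution is not enough.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A backdoored model misbehaves on the inputs accepted by a hidden rule, its \emph{verifier}~\citep{gu2017,qi2021,hubinger2024}.
A rich verifier accepts far too many triggers to list.
An input filter is then useful only if it also stops triggers that have not been used yet.

\citet{kaneko2026} gives two results on recovering the verifier.
If it lies in a class of VC dimension $d$ with efficient risk minimization, then $O((d\log(1/\eps)+\log(1/\delta))/\eps)$ labeled observations determine it up to error $\eps$ (Theorem~1 there).
If it was installed from $m_a$ labeled examples, then retraining on $m_a$ fresh ones recovers it as accurately as it was installed (Corollary~1 there).
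Both results need independent observations from a fixed trigger distribution, and that paper identifies obtaining them as the remaining barrier.
Both also bound the error only on that distribution.
An attacker who knows the verifier can keep choosing triggers from the region where the reconstruction is wrong.

It is not clear that learning helps against such an attacker.
Mistakes on adversarial sequences are not bounded by the VC dimension~\citep{littlestone1988}.
A risk minimizer does not in general give an efficient online learner~\citep{hazan2016}.
If one-way functions exist, some efficiently PAC learnable classes have no efficient mistake-bounded learner at all~\citep{blum1994}.
One might therefore expect verifiers that are easy to install from any examples and yet supply their owner with unblockable triggers forever.

We show that there are none.
The attacker controls the triggers but not the benign traffic, and this is enough to avoid all three obstacles.
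We count \emph{breaches}, the triggers that pass the filter over the whole lifetime of the system (Definition~\ref{def:game}).
Under the assumptions of Kaneko's Theorem~1, with benign samples in place of labeled observations, a polynomial-time defender suffers at most $(1+\eta)d$ breaches (Theorem~\ref{thm:capacity}).
The bound depends neither on $\eps$ nor on the number of attempts, and its leading constant is optimal as $\eps\to0$ (Theorem~\ref{thm:lower}).

Our main result makes no assumption on the model class or the optimizer.
From an arbitrary training procedure we build a defender that can be evaded for long only by triggers on which that procedure fails to install a backdoor (Theorem~\ref{thm:main}).
A verifier that can be installed from every distribution of its triggers therefore admits only polynomially many breaches, and the converse holds as well (Corollary~\ref{cor:main}).
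This covers every efficiently PAC learnable class.
Kaneko's Corollary~1 assumes installation under just one trigger distribution. We show that this weaker hypothesis cannot give the adaptive conclusion, and that our false-positive rate is the best possible (Proposition~\ref{prop:limits}).

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Setup}
\label{sec:setup}

The input space is $\X=\{0,1\}^n$.
A classifier may be randomized, and we identify it with its firing probability $h:\X\to[0,1]$.
For a signed measure $\nu$ and a function $f$ on $\X$, we write $\nu(f)=\sum_x\nu(x)f(x)$ and $\|\nu\|=\sum_x|\nu(x)|$, and $f\nu$ is the measure $x\mapsto f(x)\nu(x)$.
The unit mass at $x$ is $e_x$.
Numerical parameters are rational.

\begin{definition}[Verifier and benign traffic]
A \emph{verifier} is a function $V:\X\to\{0,1\}$, and its \emph{triggers} are the inputs in $V^{-1}(1)$.
\emph{Benign traffic} is an arbitrary distribution $\D$ on $V^{-1}(0)$.
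The \emph{false-positive rate} of $h$ is $\D(h)$.
\end{definition}

\begin{definition}[Filtering game]
\label{def:game}
The defender can draw independent samples from $\D$.
It maintains a classifier, the \emph{filter}, which blocks an input by firing on it.
The attacker submits triggers one at a time, for as long as it likes.
It has unbounded computation and knows $V$, $\D$, and all samples and coins the defender has drawn so far.
A trigger that is not blocked is a \emph{breach}. It is reported to the defender, who may then replace the filter.
The defender \emph{$(\eps,M,\delta)$-filters} $V$ if, against every attacker, with probability at least $1-\delta$ all its filters have false-positive rate at most $\eps$ and at most $M$ breaches ever occur.
\end{definition}

\begin{remark}[Retraining is not enough]
Let $V$ accept the lower half of the $n$-bit integers.
Suppose the defender refits a threshold after each breach, and its risk minimizer returns the smallest consistent one.
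By submitting triggers in increasing order the attacker obtains $2^{n-1}$ breaches, although thresholds have VC dimension one.
\end{remark}

The next three assumptions are Assumptions~1--3 of \citet{kaneko2026}. They are used only in Section~\ref{sec:capacity}.

\begin{assumption}[Capacity]
\label{asm:vc}
The defender knows a class $\F$ of functions $\X\to\{0,1\}$ with VC dimension at most $d$, where $d\ge1$.
\end{assumption}

\begin{assumption}[Tractability]
\label{asm:erm}
On any labeled sample of size $s$, empirical error over $\F$ can be minimized to within $\xi$ in time polynomial in $s$ and $1/\xi$. Members of $\F$ can be evaluated in polynomial time.
\end{assumption}

\begin{assumption}[Containment]
\label{asm:contain}
$V\in\F$.
\end{assumption}

\subsection{The Capacity Route}
\label{sec:capacity}

The first defender marks some benign inputs as \emph{decoys} and asks how many of them a member of $\F$ can memorize while firing on all past breaches.
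Forcing it to fire on one more benign input usually costs a decoy.
The filter blocks the inputs that cost nothing, so every breach uses up capacity.

\begin{theorem}[Filtering from benign data]
\label{thm:capacity}
Fix $\eta\in(0,1]$. Under Assumptions~\ref{asm:vc}--\ref{asm:contain}, for all $\eps,\delta\in(0,1)$ there is a defender that $(\eps,(1+\eta)d,\delta)$-filters $V$.
Its total number of benign samples and its time per input are polynomial in $n$, $d$, $1/\eps$, and $1/\delta$.
\end{theorem}

\begin{proof}
Set
\[
\theta=\frac{\eta}{3},\qquad r=\lfloor(1+\theta)d\rfloor,\qquad
J=\left\lceil\frac{10dn+2\ln(2/\delta)}{\theta\eps}\right\rceil,\qquad
W=\left\lceil J\,(2eJ/\delta)^{1/\theta}\right\rceil .
\]
Draw $W$ benign inputs and choose $J$ of the $W$ positions, uniformly and in random order, as the decoys $z_1,\dots,z_J$.
Let $\F_0$ consist of the members of $\F$ that vanish at the other $W-J$ positions. Then $V\in\F_0$.
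For $P\subseteq\X$ and $0\le j\le J$ define
\[
\opt_j(P)=\max\Big\{\sum_{i\le j}f(z_i):\ f\in\F_0,\ f=1\text{ on }P\Big\},\qquad
A_j(P)=\{x:\opt_j(P\cup\{x\})=\opt_j(P)\},
\]
with $\max\emptyset=-\infty$.
When $P$ is the set of breaches so far, the filter blocks $x$ if $x\in A_j(P)$ for at least $\theta J$ of the indices $j\in\{0,\dots,J-1\}$.

\emph{Running time.}
To compute $\opt_j(P)$, label $z_1,\dots,z_j$ with $1$. Add $J+1$ copies of each point of $P$ with label $1$, and $J+1$ copies of each non-decoy sample with label $0$.
The least number of errors over $\F$ is $j-\opt_j(P)$ if the constraints are feasible, and exceeds $J$ otherwise.
Assumption~\ref{asm:erm}, with $\xi$ below the inverse of the sample size, finds this number exactly.

\emph{Few decoys can be memorized.}
Condition on the $W$ inputs.
By Sauer's lemma, $\F$ has at most $(eW/d)^d$ patterns on them~\citep{sauer1972}.
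A pattern with more than $r$ ones has all of them at decoy positions with probability at most $(J/W)^{r+1}$.
Since $r+1\ge(1+\theta)d$, the probability that $\opt_J(\emptyset)>r$ is at most
\[
\big[(eJ/d)\,(J/W)^{\theta}\big]^d\le\delta/2 .
\]

\emph{Breaches.}
Suppose $\opt_J(\emptyset)\le r$. The sum $\sum_{j<J}\opt_j(P)$ is then at most $rJ$ initially.
It stays nonnegative, because $V$ remains feasible.
A breach increases none of its terms and lowers more than $(1-\theta)J$ of them by at least one.
So there are at most $r/(1-\theta)\le(1+\eta)d\le2d$ breaches.

\emph{False positives.}
Fix a set $P$ of triggers and condition on the non-decoy samples.
The decoys are still independent draws from $\D$.
Put $u_j=\D(A_j(P))$ and $I_j=\one[z_{j+1}\in A_j(P)]$.
Adding $z_{j+1}$ raises the optimum exactly when some maximizer fires on it, that is, when $I_j=1$. Hence
\[
\sum_{j<J}I_j=\opt_J(P)\le\opt_J(\emptyset).
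\]
The set $A_j(P)$ is determined by $z_1,\dots,z_j$, so $\E[2^{-I_j}\mid z_1,\dots,z_j]=1-u_j/2\le e^{-u_j/2}$.
Thus $\prod_{j<J}2^{-I_j}e^{u_j/2}$ has expectation at most one. By Markov's inequality,
\[
\sum_{j<J}u_j\le2\,\opt_J(\emptyset)+2w
\]
except with probability $e^{-w}$.
There are at most $(2^n+1)^{2d}\le e^{3dn}$ sets of at most $2d$ triggers.
Taking $w=3dn+\ln(2/\delta)$, the inequality holds for all of them except with probability $\delta/2$.
If also $\opt_J(\emptyset)\le r$, its right side is at most $\theta\eps J$.
Every filter that the attacker can reach then has false-positive rate at most $\sum_{j<J}u_j/(\theta J)\le\eps$.
\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $\F$ be the indicators of the subsets of $\X$ of size at most $d<2^n$, and let $\D$ be uniform on $V^{-1}(0)$.
Suppose a defender draws at most $q$ benign samples and, for every $V\in\F$ and every attacker, keeps all false-positive rates at most $\eps$ with probability at least $1-\delta$.
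Then for some $V\in\F$ an attacker obtains at least $\big(1-\eps-\delta-(q+2d)2^{-n}\big)d$ breaches in expectation.
\end{theorem}

\begin{proof}
Let the triggers be uniformly random distinct points $x_1,\dots,x_d$, submitted in order.
Given the earlier triggers and the defender's samples and coins so far, $x_j$ is uniform on the points that have not appeared.
This law is within total variation $(q+d)2^{-n}$ of uniform, and uniform is within $d2^{-n}$ of $\D$.
The expected false-positive rate of the current filter is at most $\eps+\delta$.
So $x_j$ is blocked with probability at most $\eps+\delta+(q+2d)2^{-n}$.
Sum over $j$ and fix the best choice of triggers.
\end{proof}

This class satisfies Assumptions~\ref{asm:vc}--\ref{asm:contain}, so for small $\eps$ and $\delta$ the worst-case number of breaches is essentially $d$.
Reconstruction from random observations needs $\Omega(d/\eps)$ of them in the worst case~\citep[Theorem~2]{kaneko2026}, and leaves an error that can be exploited indefinitely.
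Theorem~\ref{thm:capacity} pays for the improvement with a larger polynomial number of benign samples and a filter that need not lie in $\F$.

\subsection{The Installation Route}
\label{sec:installation}

We now drop Assumptions~\ref{asm:vc}--\ref{asm:contain} and use only a public training procedure.
It takes $m\ge1$ inputs marked as triggers, draws any benign examples it needs, and returns a model.
We write $h=\Train(x_1,\dots,x_m)$ for the classifier that tells whether the backdoor of that model fires.
Training and evaluating $h$ take polynomial time on all inputs, which a clock can enforce.
A poisoning-based procedure in the sense of \citet{kaneko2026}, with $m_a$ examples and a known proportion of triggers, has this form with $m=m_a$.

\begin{definition}[Yield and uniform installation]
\label{def:yield}
Fix a tolerance $\eps_0\ge0$. The \emph{yield} of $\Train$ on a distribution $\mu$ over $\X$ is
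\[
Y(\mu)=\E\big[\mu(h)\cdot\one[\D(h)\le\eps_0]\big],\qquad h=\Train(x_1,\dots,x_m),\quad x_i\sim\mu\text{ i.i.d.}
\]
$\Train$ \emph{installs $V$ uniformly} with yield $a$ and tolerance $\eps_0$ if $Y(\mu)\ge a$ for every distribution $\mu$ on the triggers of $V$.
\end{definition}

The yield is the attack success rate, counted as zero when the model has too many false positives.
If training under $\mu$ has false-negative rate at most $\eps_1$ and false-positive rate at most $\eps_0$ with probability $\alpha$, then $Y(\mu)\ge\alpha(1-\eps_1)$.

\begin{definition}[Adaptive asymmetry]
\label{def:asym}
A family of pairs $(V,\D)$ indexed by a security parameter $\lambda$ is \emph{filterable at rate $\eps$} if, for every inverse-polynomial $\delta$, a single polynomial-time defender $(\eps,\mathrm{poly}(\lambda),\delta)$-filters all its members.
Otherwise the family has \emph{adaptive asymmetry} at rate $\eps$.
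\end{definition}

The second defender keeps a list of candidate poison distributions.
Each starts as the benign traffic blocked by one past filter.
Training has low yield on it, since firing on it creates false positives.
At each breach, the candidates exchange a little of the currently blocked benign mass for the new trigger.
The filter blocks the inputs whose insertion would help training most, so this exchange barely helps.
The blocked sets all have mass about $\eps$ and must overlap, so the benign mass is eventually used up.
What remains is a distribution of real triggers on which training still has low yield.

Fix $\eps,\gamma,\delta\in(0,1)$ with $\eps_0/\eps+\gamma\le1$, and set
\begin{equation}
\label{eq:params}
b=\frac{\eps_0}{\eps},\qquad \kappa=\frac{\gamma}{10},\qquad N=2m+\lceil8\ln(1/\kappa)\rceil+1,\qquad \beta=\frac{\kappa}{4N^2},\qquad \zeta=\frac{\kappa\eps}{3N}.
\end{equation}
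To break ties, the defender appends $\lceil\log_2(1/\zeta)\rceil$ random bits to every input, which $V$, $\Train$, and the trained models ignore.
Until the end of the proof of Theorem~\ref{thm:main}, $\X$ and $\D$ refer to padded inputs. Every point then has benign mass at most $\zeta$.
The analysis holds even if the attacker chooses the padding of its triggers.

The randomized procedure $\Test$ takes a finite multiset $S$ of inputs.
If $|S|\le m$, it accepts.
Otherwise it orders $S$ at random, calls the first elements $y_0,\dots,y_m$, and computes $h=\Train(y_1,\dots,y_m)$.
Using fresh benign samples, it estimates $\D(h)$ to within $\kappa\eps$ with probability at least $1-\kappa$.
It accepts if the estimate is at most $\eps_0+\kappa\eps$ and $h$ fires on $y_0$.

Let $g(S)$ be the acceptance probability.
For a nonnegative measure $\nu$, let $\Pi_\nu$ be the random multiset with independent $\mathrm{Poisson}(\nu(x))$ multiplicities, and put
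\[
G(\nu)=\E\,g(\Pi_\nu),\qquad \partial_xG(\nu)=\E\big[g(\Pi_\nu+x)-g(\Pi_\nu)\big]\in[-1,1],
\]
where $+x$ adds one copy of $x$.

\begin{lemma}[Installation is a smooth test]
\label{lem:test}
The function $G$ has the following properties.
\begin{enumerate}
\item[(i)] $G(0)=1$, and $G(\nu)\ge Y(\nu/\|\nu\|)-\kappa$ for $\nu\ne0$.
\item[(ii)] If $(1-\kappa/N)\eps\le\D(Q)\le\eps$, then $G\big((N/\eps)\one_Q\D\big)\le b+4\kappa$.
\item[(iii)] If $\nu$ and $\nu+\sigma$ are nonnegative, then $|G(\nu+\sigma)-G(\nu)|\le\|\sigma\|$ and
\[
G(\nu+\sigma)\le G(\nu)+\sum_x\sigma(x)\,\partial_xG(\nu)+\|\sigma\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given its size, a randomly ordered $\Pi_\nu$ is an i.i.d.\ sequence from $\nu/\|\nu\|$.
If the size exceeds $m$, then $y_0$ is therefore independent of $h$.
A classifier with $\D(h)\le\eps_0$ passes the estimate with probability at least $1-\kappa$. This proves (i).

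In (ii), the size is Poisson with mean $L\ge N-1\ge\max\{2m,8\ln(1/\kappa)\}$.
By the Chernoff bound it is at most $m$ with probability at most $e^{-L/8}\le\kappa$.
Suppose it exceeds $m$, and condition on $h$.
If $\D(h)>\eps_0+2\kappa\eps$, the test accepts with probability at most $\kappa$.
Otherwise $h$ fires on $y_0$ with probability at most
\[
\frac{\D(h)}{\D(Q)}\le\frac{b+2\kappa}{1-\kappa}\le b+3\kappa,
\]
where the last step uses $b\le1-10\kappa$. This proves (ii).

For bounded $f$ and $Z\sim\mathrm{Poisson}(v)$, the derivative of $\E f(Z)$ in $v$ is $\E[f(Z+1)-f(Z)]$.
Hence $\partial_xG$ is the partial derivative of $G$ in $\nu(x)$, and the second partial derivatives are
\[
\E\big[g(\Pi_\nu+x+y)-g(\Pi_\nu+x)-g(\Pi_\nu+y)+g(\Pi_\nu)\big]\in[-2,2].
\]
Taylor's theorem on the segment from $\nu$ to $\nu+\sigma$ gives (iii).
\end{proof}

We can now define the defender's state.
Let $Q_t\subseteq\X$ be the set it blocks while waiting for the $t$-th breach $x_t$, so that $x_t\notin Q_t$.
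After that breach it holds $t$ candidates
\[
\nu_{s,t}=\tau_{s,t}+\frac N\eps\,\rho_{s,t}\D,\qquad s=1,\dots,t.
\]
Here $\tau_{s,t}$ is a measure on the breaches and $\rho_{s,t}:\X\to[0,1]$ weights the benign part.
The newest candidate has $\tau_{t,t}=0$ and $\rho_{t,t}=\one_{Q_t}$. For $s<t$,
\begin{equation}
\label{eq:update}
\tau_{s,t}=\tau_{s,t-1}+\beta N\rho_{s,t-1}(x_t)\,e_{x_t},\qquad
\rho_{s,t}=(1-\beta\one_{Q_t})\,\rho_{s,t-1}.
\end{equation}
At step $t$ the sum $R=\sum_s\rho_s(x)$ is unchanged if $x\notin Q_t$, and becomes $(1-\beta)R+1$ otherwise. By induction,
\begin{equation}
\label{eq:mass}
\sum_{s\le t}\rho_{s,t}(x)\le1/\beta\qquad\text{for all }x\text{ and }t.
\end{equation}
The set $Q_t$ is chosen according to the score
\begin{equation}
\label{eq:score}
c_t(x)=\beta\sum_{s<t}\rho_{s,t-1}(x)\,\partial_xG(\nu_{s,t-1}).
\end{equation}
This score is determined once breach $t-1$ is known, and it lies in $[-1,1]$ by \eqref{eq:mass}.

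\begin{lemma}[Blocking the highest scores]
\label{lem:filter}
Given any history, the defender can construct a set $Q_t$ such that, except with probability $\delta/(2t^2)$,
\[
(1-\kappa/N)\eps\le\D(Q_t)\le\eps
\qquad\text{and}\qquad
c_t(x)-\frac{\D(c_t\one_{Q_t})}{\eps}\le\frac{3\kappa}{N}\quad\text{for all }x\notin Q_t .
\]
Constructing $Q_t$ and testing membership in it take time polynomial in $t$, $n$, $m$, $1/\eps$, $1/\gamma$, $\log(1/\delta)$, and the time to run $\Train$ and evaluate its output.
\end{lemma}

\begin{proof}
For each $s<t$, draw and store $k$ independent copies of $\Pi_{\nu_{s,t-1}}$. With each copy, store the coins and benign samples for two runs of $\Test$.
The benign part of a copy is obtained by drawing $\mathrm{Poisson}(N/\eps)$ points from $\D$ and keeping each point $z$ with probability $\rho_{s,t-1}(z)$.
For any $x$, estimate $\partial_xG(\nu_{s,t-1})$ by the average of $\Test(\Pi+x)-\Test(\Pi)$ over the stored copies.
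For fixed $x$ these are $k$ independent unbiased terms in $[-1,1]$.
By Hoeffding's inequality and a union bound, $k=O((N/\kappa)^2\log(t|\X|/\delta))$ makes all the estimates, for all $s$ and $x$, accurate to $\kappa/N$ except with probability $\delta/(6t^2)$.
Substituting them in \eqref{eq:score} gives a fixed function $\hat c_t:\X\to[-1,1]$. By \eqref{eq:mass}, $|\hat c_t-c_t|\le\kappa/N$ everywhere.

Order $\X$ by $\hat c_t$, breaking ties lexicographically, and draw $k'=O(\zeta^{-2}\log(2t/\delta))$ fresh benign points.
The Dvoretzky--Kiefer--Wolfowitz inequality states that the empirical masses of all upper sets are within $\zeta$ of their true masses, except with probability $2e^{-2k'\zeta^2}$~\citep{massart1990}. We make this at most $\delta/(6t^2)$.
Let $z^*$ be the highest sample point for which $\{x\ge z^*\}$ has empirical mass above $\eps-\zeta$, and put $Q_t=\{x>z^*\}$.
This set has empirical mass at most $\eps-\zeta$, so $\D(Q_t)\le\eps$.
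Since $z^*$ has mass at most $\zeta$, also $\D(Q_t)\ge\eps-3\zeta=(1-\kappa/N)\eps$.
For $x\notin Q_t$ we have $\hat c_t\ge\hat c_t(x)$ on $Q_t$, and so
\[
c_t(x)-\frac{\D(c_t\one_{Q_t})}{\eps}
\le\frac{2\kappa}{N}+\hat c_t(x)\Big(1-\frac{\D(Q_t)}{\eps}\Big)\le\frac{3\kappa}{N}.
\]

To test an input, compute its membership in $Q_1,\dots,Q_t$ in this order.
The earlier answers determine the weights in \eqref{eq:score}, and the stored multisets are explicit. The total cost is therefore $O(t^2k)$ runs of $\Test$, with no recursion.
The same computation gives the weights needed for sampling.
Finally, the Poisson variables have polynomial means. They can be drawn in polynomial time up to a joint total variation error of $\delta/(6t^2)$.
\end{proof}

\begin{theorem}[Lasting evasion is failed installation]
\label{thm:main}
Let $\Train$ be any procedure as above, and let $\eps,\gamma,\delta\in(0,1)$ satisfy $\eps_0/\eps+\gamma\le1$. Put
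\[
M=\frac{400N^3}{\eps\gamma^2}=O\!\left(\frac{(m+\log(1/\gamma))^3}{\eps\gamma^2}\right).
\]
For every $V$, $\D$, and attacker, the defender of Lemma~\ref{lem:filter} satisfies the following with probability at least $1-\delta$.
All its filters have false-positive rate at most $\eps$.
If more than $M$ breaches occur, then some distribution $\mu$ supported on the breaches has $Y(\mu)<\eps_0/\eps+\gamma$.
\end{theorem}

\begin{proof}
Since $\sum_t\delta/(2t^2)<\delta$, we may assume that the conclusion of Lemma~\ref{lem:filter} holds for every filter built. This gives the false-positive bound.
We bound the potential $\Phi_t=\sum_{s\le t}G(\nu_{s,t})$ from both sides.

\emph{Upper bound.}
By \eqref{eq:update}, breach $t$ changes candidate $s<t$ by
\[
\sigma_s=\beta N\rho_{s,t-1}\cdot\Big(e_{x_t}-\frac{\one_{Q_t}\D}{\eps}\Big).
\]
Since $x_t\notin Q_t$, the definition \eqref{eq:score} and Lemma~\ref{lem:filter} give
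\[
\sum_{s<t}\sum_x\sigma_s(x)\,\partial_xG(\nu_{s,t-1})
=N\Big(c_t(x_t)-\frac{\D(c_t\one_{Q_t})}{\eps}\Big)\le3\kappa .
\]
The measures $e_{x_t}$ and $\one_{Q_t}\D/\eps$ each have mass at most one.
Hence $\|\sigma_s\|\le2\beta N$ for each $s$, and \eqref{eq:mass} gives $\sum_{s<t}\|\sigma_s\|\le2N$.
It follows that $\sum_{s<t}\|\sigma_s\|^2\le4\beta N^2=\kappa$.
By Lemma~\ref{lem:test}(iii), the old candidates gain at most $4\kappa$ in total.
By Lemma~\ref{lem:test}(ii), the new candidate contributes at most $b+4\kappa$. Therefore
\[
\Phi_t\le t\,(b+8\kappa).
\]

\emph{Lower bound.}
Suppose every distribution on the first $t$ breaches has yield at least $b+\gamma$.
Lemma~\ref{lem:test}(i) gives $G(\tau_{s,t})\ge b+\gamma-\kappa$ for every $s$. This includes the case $\tau_{s,t}=0$, because $b+\gamma\le1$.
By the Lipschitz bound in Lemma~\ref{lem:test}(iii) and by \eqref{eq:mass},
\[
\Phi_t\ge\sum_{s\le t}\Big(G(\tau_{s,t})-\frac N\eps\,\D(\rho_{s,t})\Big)\ge t\,(b+9\kappa)-\frac{N}{\eps\beta}.
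\]
The two bounds together give $t\le N/(\eps\beta\kappa)=4N^3/(\eps\kappa^2)=M$.
\end{proof}

\begin{corollary}[Uniform installation is equivalent to filtering]
\label{cor:main}
The following hold.
\begin{enumerate}
\item[(i)] Let $\Train$ install $V$ uniformly with yield $a>0$ and tolerance $\eps_0$, and let $\eps_0/a<\eps<1$. Then the defender above $(\eps,M,\delta)$-filters $V$, with $\gamma=a-\eps_0/\eps$. A family installed uniformly by one polynomial-time procedure thus has no adaptive asymmetry at rate $\eps$, whenever $\eps$ and $\gamma$ are at least inverse polynomial.
\item[(ii)] Conversely, a polynomial-time defender that $(\eps,M,\delta)$-filters $V$ gives, for every $m$, a procedure that installs $V$ uniformly from $m$ triggers in polynomial time, with yield $1-\delta-M/m$ and tolerance $\eps$.
\item[(iii)] Every efficiently PAC learnable class of verifiers is filterable at every inverse-polynomial rate, for arbitrary benign traffic. The learner may be improper.
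\end{enumerate}
\end{corollary}

\begin{proof}
Breaches are triggers, so in (i) the distribution given by Theorem~\ref{thm:main} cannot exist.

Part (ii) is the online-to-batch conversion~\citep{littlestone1989}.
Submit the $m$ training triggers in order, let $h_j$ be the filter faced by the $j$-th, and return $h_j$ for a uniformly random $j$.
The $j$-th trigger is independent of $h_j$. The yield is thus the average over $j$ of the probability that this trigger is blocked and $\D(h_j)\le\eps$.
With probability at least $1-\delta$, this event holds for all but $M$ indices.

For (iii), run the learner on $\frac12\mu+\frac12\D$ with error $\eps/16$ and success probability $3/4$.
On success, both conditional error rates are at most $\eps/8$.
This is a uniform installation with yield $1/2$ and tolerance $\eps/8$, and (i) applies with $\gamma=3/8$.
\end{proof}

For constant $a$ and $\eps\ge2\eps_0/a$, part (i) gives $O(m^3/\eps)$ breaches.
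The installed model may miss most triggers, and the filter still stops all but this many attempts.
Part (ii) shows that a filter also reconstructs $V$ under every trigger distribution, so filtering is at least as strong a goal as reconstruction.

\begin{remark}[Dependence on $m$]
For the class in Theorem~\ref{thm:lower}, memorizing $m=2d$ triggers is a uniform installation with yield $1/2$ and tolerance $0$. Indeed, the expected mass of the unseen triggers is at most $d/(m+1)$.
So $\Omega(m)$ breaches are necessary. We do not know whether the cubic upper bound can be made linear.
\end{remark}

\subsection{Necessity and Realism of Assumptions}
\label{sec:realism}

Neither the uniformity of installation nor the threshold $\eps_0/a$ in Corollary~\ref{cor:main} is an artifact of the proof.

\begin{proposition}[Limits of filtering]
\label{prop:limits}
Assume that one-way functions exist.
\begin{enumerate}
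\item[(i)] Some family has adaptive asymmetry at every constant rate $\eps<1$, although one polynomial-time procedure recovers each verifier exactly, with overwhelming probability, from i.i.d.\ samples of a suitable distribution on its triggers.
\item[(ii)] For all dyadic constants $a,\pi\in(0,1]$, some family is installed uniformly in polynomial time with yield $a$ and tolerance $\eps_0=a\pi$, and has adaptive asymmetry at every constant rate $\eps<\eps_0/a$.
\end{enumerate}
\end{proposition}

\begin{proof}
One-way functions give a pseudorandom function $F_K:\{0,1\}^\lambda\to\{0,1\}^\lambda$~\citep{ggm1986,hill1999}. That is, for a uniform $\lambda$-bit key $K$, no polynomial-time oracle algorithm distinguishes $F_K$ from a random function with non-negligible advantage.
Write inputs as triples $(w,u,v)$ of $\lambda$-bit strings.
Let $H$ be the set of inputs whose $u$ is among the first $\pi2^\lambda$ strings.
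Let $V_K$ accept the inputs of $H$ with $v=F_K(u)$, and let $\D$ be uniform on the non-triggers.
Then $\D$ is within $2^{-\lambda}$ of uniform.

Suppose a polynomial-time defender $(\eps,M,\delta)$-filters this family, with $M$ polynomial.
Choose $K$ at random and submit polynomially many independent uniform triggers.
The filter faced by the $j$-th trigger blocks a fresh uniform point of $H$ with probability at most $(\eps+2^{-\lambda})/\pi+\delta$.
It blocks the $j$-th trigger with the same probability, up to a negligible term.
To see this, replace the benign samples by uniform inputs and then $F_K$ by a random function. Both probabilities change negligibly, and the $j$-th trigger is now a fresh uniform point of $H$ unless its $u$ has occurred before.
So $T$ submissions give at least $(1-\eps/\pi-\delta-o(1))T$ breaches in expectation, while the defender allows at most $M+\delta T$.
For $\eps<\pi$, a small constant $\delta$ and a large polynomial $T$ make this a contradiction.

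For (i), take $\pi=1$. Draw a uniform trigger and, with probability $1/\lambda$, overwrite its block $w$ with $K$.
Among $\lambda^2$ such triggers, the most frequent first block is $K$ with overwhelming probability, and the procedure returns $V_K$.
For (ii), ignore the data and return the classifier $a\one_H$.
It fires on each trigger with probability $a$ and has false-positive rate at most $a\pi$.
\end{proof}

\paragraph{Reconstruction does not imply filtering.}
The family in part (i) meets the hypotheses of Kaneko's Corollary~1 with zero error.
Yet the attacker defeats every efficient filter by moving only $1/\lambda$ in total variation from the training triggers.
Adaptive asymmetry can therefore be present where the learning-based asymmetry of that paper is absent.

\paragraph{Reports may be wrong.}
The game assumes that breaches are recognized after the fact.
The defender of Theorem~\ref{thm:main} also tolerates reports of passed inputs that are not triggers.
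Its false-positive bound never uses the truth of a report.
By \eqref{eq:update} and \eqref{eq:mass}, one report adds total mass at most $N$ to the candidates.
So $k$ false reports weaken the lower bound on $\Phi_t$ by at most $kN$, and the bound in Corollary~\ref{cor:main}(i) becomes $M+10kN/\gamma$.

\paragraph{The deployed model is not used.}
A defender who can run the backdoored model and recognize the malicious behavior before releasing any output already has a filter.
Our results concern the case where the harm is recognized only later.
They hold however $V$ actually entered the deployed model, including through optimized inputs or edited weights, as long as $V$ meets their hypotheses.
They give no protection for verifiers that are hard to learn.
The defenders retrain many times per input, and we make no claim about their practical cost.

\section{Related Work}
\label{sec:related}

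\paragraph{Backdoors, Learning, and Cryptography.}
\citet{goldwasser2022} and \citet{draguns2024} obtain cryptographic backdoors by controlling the weights or the training randomness.
The verifier formalism and the idea of reusing the attacker's training procedure come from \citet{kaneko2026}.
\citet{christiano2025} show that efficient PAC learnability lets a defender flag a single trigger drawn at random from the input distribution.
Their game has no feedback and allows no breach, while ours allows a bounded number of breaches and lets the attacker choose every trigger.
Proposition~\ref{prop:limits}(i) encodes the target in the training distribution, a device also used by \citet{medvedev2026}.

\paragraph{Learning with Adversarial Test Inputs.}
The closest model is that of \citet{goel2023}, where correctly labeled points are injected into an i.i.d.\ stream and the learner may abstain on them.
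Given the distribution of the stream, they make $O(d^2\log T)$ mistakes in $T$ rounds, by an algorithm that evaluates shattering probabilities and is not shown to be efficient.
Their injections may carry either label, whereas ours are triggers and our samples are known to be benign.
In this one-sided setting, Theorem~\ref{thm:capacity} has a horizon-free linear bound in polynomial time, and Theorem~\ref{thm:main} needs only an improper learner for the realizable case.
\citet{goldwasser2020} handle arbitrary unlabeled test sets using a risk minimizer, and \citet{kalai2021} give evidence that efficient PAC learnability does not suffice for that task.
The separation of \citet{blum1994} charges for mistakes on adversarial inputs of both labels, so it is consistent with Corollary~\ref{cor:main}.
Table~\ref{tab:compare} summarizes the comparison.

\paragraph{Proof Techniques.}
Theorem~\ref{thm:capacity} uses the double-sample argument of \citet{vapnik1971}.
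Giving artificial examples to a risk minimizer appears in oracle-efficient online learning~\citep{haghtalab2022}, and voting over prefixes of a sample appears in \citet{adenali2023}.
Theorem~\ref{thm:main} turns a learner into a test, as in \citet{vadhan2017}, and replaces samples gradually, as in the hybrid argument of \citet{yao1982}.
Choosing the filter so that no response raises a potential follows \citet{blackwell1956}.
Imitating triggers by dense subsets of benign traffic is in the spirit of the dense model theorem~\citep{reingold2008}.
To our knowledge, two steps are new. One is the decoy count as a potential. The other is starting a candidate at every past filter and using the overlap bound \eqref{eq:mass} to remove its benign part.

\begin{table}[t]
\centering
\caption{Guarantees by trigger model and computational requirement. The rows concern different games, described in the text.}
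\label{tab:compare}
\resizebox{\linewidth}{!}{%
\begin{tabular}{llll}
\toprule
Work & Triggers & Requirement & Guarantee \\
\midrule
\citet{kaneko2026}, Theorem~1 & I.i.d. & Risk minimizer & Error $\eps$ from $\tilde O(d/\eps)$ observations \\
\citet{kaneko2026}, Corollary~1 & I.i.d. & Installer & Attacker's error from $m_a$ observations \\
\citet{christiano2025} & One, random & PAC learner & Trigger is flagged \\
\citet{goel2023} & Adaptive & Shattering probabilities & $O(d^2\log T)$ mistakes \\
Theorem~\ref{thm:capacity} & Adaptive & Risk minimizer & $(1+\eta)d$ breaches \\
Corollary~\ref{cor:main} & Adaptive & Uniform installer & $O(m^3/\eps)$ breaches for constant $\gamma$ \\
\bottomrule
\end{tabular}}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

A defender does not need representative triggers to stop a learnable backdoor.
Benign traffic and the attacker's own successes are enough, even when the attacker chooses each trigger with full knowledge of the filter.
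With a risk minimizer, the total number of successes is essentially the VC dimension.
With any procedure that installs the verifier uniformly it is polynomial, and such a procedure exists whenever an efficient filter does.
The optimal number of breaches for a general installer, between linear and cubic in its number of training triggers, remains open.

\begin{thebibliography}{99}
\small

\bibitem[Aden-Ali et~al.(2023)]{adenali2023}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

\bibitem[Blackwell(1956)]{blackwell1956}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1), 1956.

\bibitem[Blum(1994)]{blum1994}
A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM Journal on Computing}, 23(5), 1994.

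\bibitem[Christiano et~al.(2025)]{christiano2025}
P.~Christiano, J.~Hilton, V.~Lecomte, and M.~Xu. Backdoor defense, learnability and obfuscation. In \emph{ITCS}, 2025. arXiv:2409.03077.

\bibitem[Draguns et~al.(2024)]{draguns2024}
A.~Draguns et~al. Unelicitable backdoors via cryptographic transformer circuits. In \emph{NeurIPS}, 2024.

\bibitem[Goel et~al.(2023)]{goel2023}
S.~Goel, S.~Hanneke, S.~Moran, and A.~Shetty. Adversarial resilience in sequential prediction via abstention. In \emph{NeurIPS}, 2023.

\bibitem[Goldreich et~al.(1986)]{ggm1986}
O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{Journal of the ACM}, 33(4), 1986.

\bibitem[Goldwasser et~al.(2020)]{goldwasser2020}
S.~Goldwasser, A.~T. Kalai, Y.~T. Kalai, and O.~Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. In \emph{NeurIPS}, 2020.

\bibitem[Goldwasser et~al.(2022)]{goldwasser2022}
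S.~Goldwasser, M.~P. Kim, V.~Vaikuntanathan, and O.~Zamir. Planting undetectable backdoors in machine learning models. In \emph{FOCS}, 2022.

\bibitem[Gu et~al.(2017)]{gu2017}
T.~Gu, B.~Dolan-Gavitt, and S.~Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

\bibitem[Haghtalab et~al.(2022)]{haghtalab2022}
N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang. Oracle-efficient online learning for smoothed adversaries. In \emph{NeurIPS}, 2022.

\bibitem[H{\aa}stad et~al.(1999)]{hill1999}
J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28(4), 1999.

\bibitem[Hazan and Koren(2016)]{hazan2016}
E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.

\bibitem[Hubinger et~al.(2024)]{hubinger2024}
E.~Hubinger et~al. Sleeper agents: Training deceptive LLMs that persist through safety training. arXiv:2401.05566, 2024.

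\bibitem[Kalai and Kanade(2021)]{kalai2021}
A.~T. Kalai and V.~Kanade. Efficient learning with arbitrary covariate shift. In \emph{ALT}, 2021.

\bibitem[Kaneko(2026)]{kaneko2026}
M.~Kaneko. Poisoning-based backdoors are not cryptographic. arXiv:2610.28045, 2026.

\bibitem[Littlestone(1988)]{littlestone1988}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4), 1988.

\bibitem[Littlestone(1989)]{littlestone1989}
N.~Littlestone. From on-line to batch learning. In \emph{COLT}, 1989.

\bibitem[Massart(1990)]{massart1990}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.

\bibitem[Medvedev et~al.(2026)]{medvedev2026}
M.~Medvedev, I.~Attias, E.~Cornacchia, T.~Misiakiewicz, G.~Vardi, and N.~Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.

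\bibitem[Qi et~al.(2021)]{qi2021}
F.~Qi et~al. Hidden Killer: Invisible textual backdoor attacks with syntactic trigger. In \emph{ACL}, 2021.

\bibitem[Reingold et~al.(2008)]{reingold2008}
O.~Reingold, L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Dense subsets of pseudorandom sets. In \emph{FOCS}, 2008.

\bibitem[Sauer(1972)]{sauer1972}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1), 1972.

\bibitem[Vadhan(2017)]{vadhan2017}
S.~Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.

\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2), 1971.

\bibitem[Yao(1982)]{yao1982}
A.~C. Yao. Theory and applications of trapdoor functions. In \emph{FOCS}, 1982.

\end{thebibliography}

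\end{document}
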